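# The size of extended formulations for uncapacitated lot-sizing with one-way substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull, in production and setup variables, of the uncapacitated lot-sizing problem with $n$ periods, $m$ items and one-way substitution. For two items, the facility location relaxation has $O(n^2)$ inequalities but is not exact. We prove that, for every vector of positive demands, the smallest exact linear formulation has $\Theta(n^3)$ inequalities, whatever additional variables are used. Moreover, there is a distribution of positive costs under which every relaxation of size $o(n^3)$ has a nonzero gap with probability tending to one. With positive demands, the smallest size is also $\Theta(n^3)$ for three items, and it lies between $n^{m-o(1)}$ and $O(n^m)$ for every fixed $m\ge4$. Under the minimum weight clique hypothesis, the best exponent of the running time is $m$ for every fixed $m\ge2$.

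**Keywords:** Lot-sizing; Product substitution; Extended formulation; Lower bound; Convex hull

## 1. Introduction

In lot-sizing with one-way substitution, $m$ items are ranked by quality, and a demand may be met with the requested item or with a better one. Production in each of $n$ periods incurs a setup cost and a unit cost. We ask how large a linear program (LP) must be if it is to solve this problem for all costs.

Balakrishnan and Geunes [1] solve the problem, with general substitution costs, as a shortest path problem with $O(n^{m+1})$ arcs. Hsu, Li and Xiao [8] also give dynamic programs, and they prove strong NP-hardness when $m$ is part of the input.

The closest work is the polyhedral study of Yaman [15]. She considers two items with zero substitution costs and equal holding costs, so that production and setup variables suffice. She shows that the *uncapacitated facility location* (UFL) formulation, of size $O(n^2)$, projects onto the $(l_1,l_2,S^1,S^2)$-inequalities. These give the convex hull for two periods but not for three. Nevertheless, the LP bound was exact for 900 of her 1440 test instances and within 0.6% for all of them. She observes that the recursion of [1] yields an exact formulation, and she proposes the case of more items for further study.

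For a single item, the UFL formulation is exact [9], as are the $(l,S)$-inequalities [2], and the problem can be solved in $O(n\log n)$ time [5]. In view of this and of the small gaps in [15], one may hope that a modest strengthening of the UFL formulation is exact for two items. We are not aware of an earlier lower bound that excludes this.

In this paper we exclude it, and we determine the exponent of the smallest exact formulation for every fixed $m\ge2$. The following bounds hold for **every** vector of positive demands, including unit demands.

| Items | Size obtained from [1] | Upper bound (Theorem 1) | Lower bound (Theorems 2, 3) |
|---|---|---|---|
| $2$ | $O(n^3)$ | $O(n^3)$ | $\Omega(n^3)$ |
| $3$ | $O(n^4)$ | $O(n^3)$ | $\Omega(n^3)$ |
| fixed $m\ge4$ | $O(n^{m+1})$ | $O(n^m)$ | $n^{m-o(1)}$ |

The upper bounds concern the polytope in production and setup variables. The lower bounds are unconditional, and by projection they also apply to models with substitution variables.

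We use Yannakakis' factorization argument [16] and a weighted count of rectangles. See [6] for rectangle bounds and [13] for a recent application of the weighted version to spanning trees. The use of sunflowers in lower bounds goes back to Razborov [14]. For $m\ge4$ we also borrow the squared slack function of [7], its composition with selected coordinates as in [3], and the idea of spreading a clique over a sparse graph [10,12]. The new ingredients are a family of faces created by substitution and the inequalities of Section 3.3, which give the cubic bound with no logarithmic loss.

Section 2 presents the model and the upper bound. Section 3 proves the lower bounds. Section 4 treats running times, and Section 5 lists open questions.

## 2. The model and an extended formulation

Write $[N]=\{1,\dots,N\}$ and $\xi^+=\max\{\xi,0\}$, and let $\mathbf 1[\cdot]$ be the indicator of a statement. Throughout, $m\ge2$ is fixed and all demands $d^j_t$ are positive.

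Production of item $i$ in period $u$ is the *source* $(i,u)$. The demand for item $j$ in period $t$ is the *cell* $(j,t)$. This source can serve this cell if $i\le j$ and $u\le t$. With a variable $v^{ij}_{ut}$ for each such pair, the UFL model is

$$
\sum_{i\le j,\;u\le t}v^{ij}_{ut}=d^j_t,\qquad
0\le v^{ij}_{ut}\le d^j_t\,y^i_u,\qquad
x^i_u=\sum_{j\ge i,\;t\ge u}v^{ij}_{ut},\qquad
y^i_u\in\{0,1\}.
$$

Let $P_m$ be the convex hull of the feasible vectors $(x,y)$. Then $P_2$ is the *2ULS polytope* of [15]. A cost vector $c=(p,q)$ defines the objective $px+qy$. Holding costs common to all items can be absorbed in $p$.

A *relaxation* of $P_m$ is a polyhedron $Q$ together with an affine map $\Pi$ such that $P_m\subseteq\Pi(Q)$. Its *size* is the number of inequalities describing $Q$; equations and variables are not counted. It may depend on the demands in any way, but not on the costs. It is *tight* for $c$ if $c$ has the same minimum over $\Pi(Q)$ as over $P_m$. It is an *extended formulation* if $\Pi(Q)=P_m$. The smallest size of an extended formulation is denoted by $\operatorname{xc}(P_m)$.

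**Theorem 1.** *For fixed $m\ge2$, $\operatorname{xc}(P_m)=O(n^m+n^3)$. Nonnegative costs can be minimized over $P_m$ with $O(n^m+n^2\log n)$ arithmetic operations.*

**Proof.** Call a plan *regular* if each cell is served by a single source and each used source $(i,u)$ has the following property. For some $j\ge i$, it serves a nonempty interval of periods starting at $u$ for each of the items $i,\dots,j$, and it serves nothing else. The source is *joint* if $j>i$. Let $P^\circ$ be the convex hull of the vectors $(x,\hat y)$ of regular plans, where $\hat y$ marks the used sources. We claim that

$$
P_m=\{(x,y):\hat y\le y\le 1\text{ for some }(x,\hat y)\in P^\circ\}. \tag{1}
$$

Fix a feasible binary $y$. Each vertex of the polytope of feasible $x$ is the unique minimizer of some $p$ with distinct entries. It is obtained by serving each cell from its cheapest open source. If $(i,u)$ is cheapest for $(j,t)$, it is cheapest for every $(j',t')$ with $i\le j'\le j$ and $u\le t'\le t$. So this plan is regular, which proves one inclusion. For the other, draw a regular plan with mean $(x,\hat y)$ and then open unused sources at random so that the mean setup vector becomes $y$.

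We generate the regular plans by a recursion. Let $t(g)$ be the period of source $g$, and let $e_g$ be the unit vector of its setup variable. Let $\zeta(j,g,t)$ be the vector whose only nonzero entry is $x_g=\sum_{t(g)\le l<t}d^j_l$. Add an artificial source $*$ with $t(*)=0$ and $\zeta(j,*,1)=0$. Rules containing $\zeta(j,*,t)$ with $t>1$ are omitted.

The symbol $A(j,g,t)$, where $t(g)<t\le n+1$, stands for serving item $j$ from period $t(g)$ to period $t-1$, first from $g$ and then from sources that are not joint. In the symbol $B(\sigma)$, the entry $\sigma_j$ is the last joint source chosen so far that serves item $j$, or $*$ if there is none. We start from $B(*,\dots,*)$ and apply the rules

$$
\begin{aligned}
A(j,g,t)&\to\zeta(j,g,t),\\
A(j,g,t)&\to\zeta(j,g,u)+e_{(j,u)}+A(j,(j,u),t) &&\text{for }t(g)<u<t,\\
B(\sigma)&\to\textstyle\sum_{j=1}^m A(j,\sigma_j,n+1),\\
B(\sigma)&\to e_{(i,u)}+\textstyle\sum_{l=i}^jA(l,\sigma_l,u)+B(\sigma') &&\text{for }i<j,\ \max_{i\le l\le j}t(\sigma_l)<u\le n.
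\end{aligned}
$$

Here $\sigma'$ is obtained by replacing each of $\sigma_i,\dots,\sigma_j$ with $(i,u)$.

Every complete derivation partitions the cells into sets of the required shape. No source is set up twice, because the set served by $(i,u)$ contains the cell $(i,u)$. Conversely, every regular plan is derived by taking its joint sources in order of period.

Every reachable $\sigma$ has at most $m-1$ distinct entries. Hence there are $O(n^m)$ rules for $B$, in addition to $O(n^3)$ rules for $A$.

Following [11], give each rule $R$ a variable $\lambda_R\ge0$. For each symbol, require that the total weight of the rules expanding it equal the total weight of the rules containing it on the right, plus one for the starting symbol. Map $\lambda$ to $\sum_R\lambda_Rv_R$, where $v_R$ is the constant vector of rule $R$. The image contains $P^\circ$. For any objective $c$, let $V(S)$ be the least cost of a derivation from the symbol $S$. A rule $R$ expanding $S$ gives
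$$V(S)\le cv_R+\sum_{S'\text{ on the right of }R}V(S').$$
Multiplying by $\lambda_R$ and summing shows that the image of $\lambda$ costs at least $\min_{P^\circ}c$. So the image equals $P^\circ$, and (1) gives the first assertion.

Finally, fix $j$ and $g$. The values $V(A(j,g,t))$ are the optimal values of one single-item instance over all its initial horizons. The forward algorithm of [5] computes these in $O(n\log n)$ operations in total. There are $O(n)$ pairs $(j,g)$, and the rules for $B$ take $O(n^m)$ further operations. $\square$

## 3. Polyhedral analysis

### 3.1. A family of faces

A *layout* is a sequence of $K$ *stages*. Each stage has an item set of the form $\{j\}$ (a *single* stage) or $\{j,j+1\}$ (a *double* stage). For each item $j$, we draw an arc from each stage containing $j$ to the next stage containing $j$.

Suppose that each arc $e$ has a strictly increasing function $D_e:[N]\to\mathbb R$. A function $F:[N]^K\to\mathbb R$ is *admissible* if

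$$
F(a)=\sum_k f_k(a_k)+\sum_{e=(k,k')}g_e(a_k)\,D_e(a_{k'}) \tag{2}
$$

for some functions $f_k$ and $g_e$. In the next lemma, $a_k$ becomes the position of a setup among $N$ consecutive periods, and $D_e$ becomes a cumulative demand.

**Lemma 1.** *Consider a layout with $K$ stages, and let $n\ge1+(3K+m)N$. There are strictly increasing functions $D_e$ and points $w(a)\in P_m$, $a\in[N]^K$, with the following property. For every admissible $F$ there is a positive cost vector $c(F)$ such that*

$$
c(F)\,w(a)-\min_{w\in P_m}c(F)\,w=F(a)-\min F\qquad\text{for all }a\in[N]^K. \tag{3}
$$

**Proof.** *Step 1: blocks and prices.* We form a sequence of blocks $\beta=0,1,\dots$ with item sets $S_\beta$. Block 0 has item set $[m]$. It is followed by $m-1$ *initial* blocks with sets $\{m\},\dots,\{2\}$. Each stage then contributes a *main* block with the item set of that stage. A main block with set $\{j,j+1\}$ is followed immediately by two *copy* blocks with sets $\{j+1\}$ and $\{j\}$, in this order.

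Block 0 occupies period 1 and has the source $(1,1)$. Block $\beta\ge1$ occupies periods $\tau_\beta+1,\dots,\tau_\beta+N$, where $\tau_\beta=1+(\beta-1)N$. Its source at *position* $b\in[N]$ is $(\min S_\beta,\tau_\beta+b)$. All other sources are *forbidden*.

Let $\beta(j)$ be the last block, up to and including $\beta$, whose set contains $j$. We choose positive prices $\pi_\beta$ such that:

(a) $\pi_{\beta(1)}\ge\dots\ge\pi_{\beta(m)}$, with equality only between identical blocks;

(b) $\Delta_{\beta j}:=\pi_{(\beta-1)(j)}-\pi_\beta>0$ for $\beta\ge1$ and $j\in S_\beta$.

Start with $\pi_0=1$. For $\beta\ge1$, put $j=\max S_\beta$. If $j<m$, the order of the blocks ensures that $(\beta-1)(j)\ne(\beta-1)(j+1)$, and we take $\pi_\beta$ strictly between the prices of these two blocks. If $j=m$, we take $0<\pi_\beta<\pi_{(\beta-1)(m)}$. This preserves (a) and (b).

If $\beta'\le\beta$ and $i=\min S_{\beta'}\le j$, then

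$$
\pi_{\beta'}\ge\pi_{\beta(i)}\ge\pi_{\beta(j)},\quad\text{with equality throughout only if }\beta'=\beta(j). \tag{4}
$$

*Step 2: a face with one setup per block.* For $\beta\ge1$ and $b\in[N+1]$, let

$$
G_\beta(b)=\sum_{j\in S_\beta}\Delta_{\beta j}\sum_{l=1}^{b-1}d^j_{\tau_\beta+l},
\qquad
\Gamma_\beta=\tfrac12\bigl(G_\beta(N)+G_\beta(N+1)\bigr).
$$

The function $G_\beta$ is strictly increasing. Define a positive cost vector $c^0$ as follows. Sources of block $\beta$ have unit cost $\pi_\beta$. For $\beta\ge1$, the source at position $b$ has setup cost $\Gamma_\beta-G_\beta(b)$. Source $(1,1)$, which is always open, has setup cost 1. Forbidden sources have unit cost 1 and a setup cost exceeding the cost of some plan that avoids them. They are therefore closed in every optimal solution.

Consider a solution in which they are closed. Let $b_\beta$ be the first open position of block $\beta$, with $b_\beta=N+1$ if there is none. Take a cell $(j,t)$, and let $\beta$ be the last block starting no later than $t$. By (4), the cell pays at least $\pi_{\beta(j)}$ per unit. If $\beta\ge1$, $j\in S_\beta$ and $t<\tau_\beta+b_\beta$, then only earlier blocks can serve it, so it pays at least $\Delta_{\beta j}$ more.

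The total cost is thus at least a constant plus

$$
\sum_{\beta\ge1}\bigl(G_\beta(b_\beta)+\text{setup costs paid in block }\beta\bigr).
$$

Each summand is at least $\Gamma_\beta$, with equality exactly when the block has one setup. When every block has one setup, (4) shows that the bound for cell $(j,t)$ is attained by exactly one open source. This is the latest one, up to period $t$, whose block contains $j$. Hence the face minimizing $c^0$ is the convex hull of points $\bar w(b)$, one for each choice of positions $b=(b_\beta)$ in $[N]$.

*Step 3: linear functions on this face.* Put $D^j_\beta(l)=\sum_{t<\tau_\beta+l}d^j_t$. At $\bar w(b)$, the setup variable at position $l$ of block $\beta$ equals $\mathbf 1[b_\beta=l]$. The production variable equals

$$
\mathbf 1[b_\beta=l]\sum_{j\in S_\beta}\bigl(D^j_{\beta_j}(b_{\beta_j})-D^j_\beta(l)\bigr),
$$

where $\beta_j$ is the next block containing $j$. If there is no such block, $D^j_{\beta_j}(b_{\beta_j})$ stands for the total demand of item $j$. Consequently, for arbitrary $f$ and $g$, the expression

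$$
f(b_\beta)+g(b_\beta)\sum_{j\in S_\beta}D^j_{\beta_j}(b_{\beta_j}) \tag{5}
$$

is the value at $\bar w(b)$ of a linear function of $(x,y)$.

*Step 4: copying positions.* Let $\beta$ be the main block of a double stage and let $j\in S_\beta$, so that $\beta_j$ is a copy block. Write $D=D^j_{\beta_j}$ and $\theta_l=(D(l)+D(l+1))/2$. The function

$$
\sum_{l=1}^{N-1}\Bigl((D(b_{\beta_j})-\theta_l)^+-\mathbf 1[b_\beta>l]\,(D(b_{\beta_j})-\theta_l)\Bigr)
$$

is nonnegative and vanishes exactly when $b_{\beta_j}=b_\beta$. Apart from terms in one variable, it equals $(1-b_\beta)D(b_{\beta_j})$. The factor $1-b_\beta$ is the same for both items of $S_\beta$. So the sum of the two functions is linear by (5).

Add these sums over all double stages, and add $b_\beta-1$ for each initial block. We obtain a linear function $c^1$ that is nonnegative at all $\bar w(b)$. It vanishes exactly when the initial blocks use position 1 and each copy block uses the position of its main block. Call these points $w(a)$, where $a$ lists the positions of the main blocks.

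For an arc $e=(k,k')$ of item $j$, put $D_e=D^j_{\beta'}$, where $\beta'$ is the main block of $k'$. The last block of stage $k$ containing $j$ has item set $\{j\}$ and position $a_k$, and the next block containing $j$ is $\beta'$. By (5), every admissible $F$ can therefore be written as $F(a)=c^2w(a)$ with $c^2$ linear.

Finally, let $c(F)=\Lambda^2c^0+\Lambda c^1+c^2$. For large $\Lambda$, this vector is positive and its minimum over $P_m$ is attained at some $w(a)$. Since $c^0$ and $c^1$ are constant on these points, (3) follows. $\square$

The next lemma lets the tail of an arc prescribe an interval for its head.

**Lemma 2.** *Let $e=(k,k')$ be an arc. Partition $[N]$ into nonempty intervals $I_0<\dots<I_r$, and let $\gamma:[N]\to\{0,\dots,r\}$. There is an admissible function $\Psi_e$ such that:*

i. *$\Psi_e(a)=0$ if $a_{k'}\in I_{\gamma(a_k)}$, and $\Psi_e(a)\ge1$ otherwise;*

ii. *$\Psi_e(a)=1$ if $\gamma(a_k)<r$ and $a_{k'}=\min I_{\gamma(a_k)+1}$.*

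**Proof.** For $l\in[r]$, put $t_l=\min I_l$ and

$$
\xi_l(b)=\frac{2D_e(b)-D_e(t_l)-D_e(t_l-1)}{D_e(t_l)-D_e(t_l-1)}.
$$

Then $\xi_l(b)\le-1$ for $b<t_l$, $\xi_l(b)\ge1$ for $b\ge t_l$, and $\xi_l(t_l)=1$. Let

$$
\Psi_e(a)=\sum_{l=1}^r\Bigl(\xi_l(a_{k'})^+-\mathbf 1[\gamma(a_k)\ge l]\,\xi_l(a_{k'})\Bigr).
$$

This function is admissible. Its $l$th term is zero if $\mathbf 1[\gamma(a_k)\ge l]=\mathbf 1[a_{k'}\ge t_l]$, and it is $|\xi_l(a_{k'})|$ otherwise. Both statements follow. $\square$

### 3.2. A counting lemma

A set of $h$-tuples is a *sunflower* if, in each coordinate, its members are either all equal or all distinct. By the Erdős–Rado lemma [4], every set of more than $h!\,(r-1)^h$ distinct $h$-tuples contains a sunflower with $r$ members.

**Lemma 3.** *In the setting of Lemma 1, let $Z$ be a finite set of $h$-tuples and let $0<\rho<1$. For each $z\in Z$, let $a(z)\in[N]^K$ and let $F_z$ be a random admissible function with finitely many outcomes. Assume that:*

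i. *always $F_z\ge0$ and $F_z(a(z))>0$;*

ii. *for each $r\ge1$, every sunflower $S\subseteq Z$ with $2r+1$ members contains a $z$ such that*
$$\Pr\bigl[F_z(a(z'))>0\text{ for all }z'\in S\bigr]\le\rho^r.$$

*Choose $z$ uniformly from $Z$. Then a relaxation of size $s$ is tight for $c(F_z)$ with probability at most $C(s+1)/|Z|$, where $C$ depends only on $h$ and $\rho$.*

**Proof.** For each $z$, fix a preimage of $w(a(z))$ in the relaxation. Let $\nu_i(z)\ge0$ be its slack in the $i$th inequality, and put $\nu_0(z)=1$. Suppose that $F\ge0$ and that the relaxation is tight for $c(F)$. By LP duality and (3), there are multipliers $\mu_i(F)\ge0$, with $\mu_0(F)=\min F$, such that

$$
F(a(z))=\sum_{i=0}^s\mu_i(F)\,\nu_i(z)\qquad\text{for all }z\in Z. \tag{6}
$$

If the relaxation is not tight for $c(F)$, put $\mu(F)=0$.

Let $Z_i=\{z:\nu_i(z)>0\}$ and $\phi_i(z)=\Pr[\mu_i(F_z)>0]$. By (i) and (6), the probability of tightness is at most
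$$\frac1{|Z|}\sum_{i=0}^s\sum_{z\in Z_i}\phi_i(z).$$

If $\mu_i(F)>0$, then $F(a(z'))>0$ for all $z'\in Z_i$. By (ii), the set $\{z\in Z_i:\phi_i(z)>\rho^r\}$ therefore contains no sunflower with $2r+1$ members. So it has at most $h!\,(2r)^h$ elements. Grouping the elements of $Z_i$ according to $\rho^r<\phi_i(z)\le\rho^{r-1}$ gives

$$
\sum_{z\in Z_i}\phi_i(z)\le\sum_{r\ge1}h!\,(2r)^h\rho^{r-1}=:C<\infty.\qquad\square
$$

### 3.3. The cubic lower bound

**Theorem 2.** *Fix $m\ge2$. There are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and all positive demands. There is a distribution of positive cost vectors under which every relaxation of $P_m$ of size $s$ is tight with probability at most $C(s+1)/n^3$.*

**Proof.** Use the layout $\{1,2\},\{1\},\{2\},\{1,2\}$, with stages numbered $0,1,2,3$. Its arcs are $(0,1)$, $(0,2)$, $(1,3)$ and $(2,3)$. Take $N=2M+2$ with the integer $M$ as large as Lemma 1 permits, so that $M=\Theta(n)$. Let

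$$
Z=\{(z_0,z_1,z_2,z_3):\ z_1,z_2,z_3\in\{2,\dots,M+1\},\ z_0=z_1+z_2\},
$$

and put $a(z)=z$. As $|Z|=M^3$, it suffices to construct functions $F_z$ that satisfy the assumptions of Lemma 3.

*The inequalities.* Fix $z\in Z$. For $a\in[N]^4$, define three bits

$$
\chi_1=\mathbf 1[a_1\ge z_1],\qquad \chi_2=\mathbf 1[a_2\ge z_2],\qquad \chi_3=\mathbf 1[a_3=z_3].
$$

The inequality $F_z\ge0$ will express that two of these bits are equal. For $i=1,2$, apply Lemma 2 as follows:

- On arc $(0,i)$, use the intervals $\{b<z_i\}$ and $\{b\ge z_i\}$, with a map $\gamma_i:[N]\to\{0,1\}$.
- On arc $(i,3)$, use the intervals $\{b<z_3\}$, $\{z_3\}$ and $\{b>z_3\}$, with a map $\kappa_i:[N]\to\{0,1,2\}$.

We prescribe

$$
\gamma_1(z_0)=0,\qquad\gamma_2(z_0)=1,\qquad\kappa_1(z_1)=\kappa_2(z_2)=0. \tag{7}
$$

All other values of the four maps are independent and uniform. Define

$$
\begin{aligned}
E_{12}&=\Psi_{01}+\Psi_{02}+\mathbf 1[\gamma_1(a_0)=\gamma_2(a_0)],\\
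E_{i3}&=\Psi_{i3}+\mathbf 1\bigl[\chi_i=\mathbf 1[\kappa_i(a_i)=1]\bigr]\qquad(i=1,2),\\
F_z&=E_{12}+E_{13}+E_{23}-1.
\end{aligned}
$$

Each indicator depends on one coordinate only, so $F_z$ is admissible. By Lemma 2(i),

$$
E_{ij}\ge\mathbf 1[\chi_i=\chi_j], \tag{8}
$$

with equality whenever the functions $\Psi$ occurring in $E_{ij}$ vanish. By (7) and Lemma 2, both sides of (8) equal 1 in two further cases:

(A) for $E_{12}$, when $(a_0,a_1,a_2)=(z_0,z_1,z_2)$;

(B) for $E_{i3}$, when $(a_i,a_3)=(z_i,z_3)$.

Two of any three bits agree, so (8) gives $F_z\ge0$. Cases (A) and (B) give $F_z(z)=2$. This verifies assumption (i) of Lemma 3.

*Their zeros.* Let $a\in Z\setminus\{z\}$ and $\delta=a-z$. Note that $\delta_0=\delta_1+\delta_2$. Call $\delta$ *good* if:

1. the bits $\mathbf 1[\delta_1\ge0]$, $\mathbf 1[\delta_2\ge0]$, $\mathbf 1[\delta_3=0]$ are not all equal;
2. $\delta_0=0$ implies $\delta_1\le0$;
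3. $\delta_1\delta_2=0$ implies $\delta_3\le0$.

At least one of $\delta$ and $-\delta$ is good. The four cases below are exhaustive, and in each case the stated choice of sign satisfies conditions 1–3.

| Case | Choose the sign so that | Reason for condition 1 |
|---|---|---|
| $\delta_1\delta_2<0$ | $\delta_1<0$ | the first two bits differ |
| $\delta_1\delta_2\ge0$, $\delta_3=0$ | $\delta_0<0$ | the third bit is 1 and another is 0 |
| $\delta_1\delta_2>0$, $\delta_3\ne0$ | $\delta_1>0$ | the first bit is 1 and the third is 0 |
| $\delta_1\delta_2=0$, $\delta_3\ne0$ | $\delta_3<0$ | the third bit is 0 and another is 1 |

Here $\delta_0\neq0$ in the second and third cases. In the fourth, $\delta_0=0$ forces $\delta_1=0$.

Suppose that $\delta$ is good. Let $\mathcal E(a)$ be the event that both of the following hold:

- if $\delta_0\ne0$, then $\gamma_1(a_0)=\chi_1$ and $\gamma_2(a_0)=\chi_2$;
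- for each $i\in\{1,2\}$ with $\delta_i\ne0$, the value $\kappa_i(a_i)$ is the index of the interval containing $a_3$.

This event involves only values not prescribed in (7). Its probability is at least $1/(4\cdot3\cdot3)=1/36$.

On $\mathcal E(a)$, all three inequalities (8) hold with equality at $a$. Consider $E_{12}$ first. If $\delta_0\ne0$, the event makes $\Psi_{01}$ and $\Psi_{02}$ vanish. If $\delta_0=0$, condition 2 leaves two possibilities. Either $\delta_1<0<\delta_2$, and they vanish by (7), or $\delta_1=\delta_2=0$, which is case (A).

Now consider $E_{i3}$. If $\delta_i\ne0$, the event makes $\Psi_{i3}$ vanish. If $\delta_i=0$, condition 3 leaves two possibilities. Either $\delta_3<0$, and $\Psi_{i3}$ vanishes by (7), or $\delta_3=0$, which is case (B).

By condition 1, exactly one pair of bits agrees. Hence $\mathcal E(a)$ implies $F_z(a)=0$.

*Sunflowers.* Let $S\subseteq Z$ be a sunflower with $2r+1$ members. Every pair of members has a good difference in at least one direction. By averaging, some $z\in S$ has at least $r$ other members $a\in S$ for which $a-z$ is good.

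In any coordinate where one of these differs from $z$, all members of $S$ are distinct. The events $\mathcal E(a)$ thus involve disjoint sets of random values, and they are independent. So $F_z$ is positive on all of $S$ with probability at most $(35/36)^r$. Lemma 3 applies with $h=4$ and $\rho=35/36$. $\square$

An extended formulation is tight for every cost vector. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *For all positive demands, $\operatorname{xc}(P_2)=\Theta(n^3)$ and $\operatorname{xc}(P_3)=\Theta(n^3)$, with constants independent of the demands.*

In particular, suppose that the UFL formulation is strengthened with $O(n^2)$ valid inequalities in any additional variables. Under the distribution of Theorem 2, its LP bound is still exact only with probability $O(1/n)$.

### 3.4. More items

We now use a longer layout whose stages record the values of auxiliary variables, called *digits*.

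**Lemma 4.** *Let $L\ge1$ and let $V$ be a set of $mL$ digits. There is a layout with labels $J_k\subseteq V$, $|J_k|\le L+1$, such that:*

i. *every two digits occur together in some label;*

ii. *for each digit, the stages whose labels contain it induce a connected graph;*

iii. *every arc entering a double stage joins two stages with the same label.*

**Proof.** Partition $V$ into sets $V_1,\dots,V_m$ of size $L$. Given $m-1$ of these sets, $W_1,\dots,W_{m-1}$, a *phase* consists of one *round* for each digit $\alpha$ in their union. The round has the stages

$$
\{1,2\},\{2,3\},\dots,\{m-1,m\},\{m-1,m\},\dots,\{2,3\},\{1,2\},
$$

and both stages $\{j,j+1\}$ are labelled $W_j\cup\{\alpha\}$.

Begin with the phase for $(V_1,V_2,\dots,V_{m-1})$ and end with the phase for $(V_m,V_2,\dots,V_{m-1})$. Write $V_1=\{\alpha_1,\dots,\alpha_L\}$ and $V_m=\{\alpha'_1,\dots,\alpha'_L\}$. Between the two phases, insert the following *middle* stages:

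- for $i=1,\dots,L$, a stage $\{1\}$ labelled $\{\alpha_i,\dots,\alpha_L,\alpha'_1,\dots,\alpha'_i\}$;
- for $i=L,\dots,1$, a stage $\{2\}$ labelled $\{\alpha_1,\dots,\alpha_i,\alpha'_i,\dots,\alpha'_L\}$.

A pair $\alpha_i,\alpha'_l$ occurs in the first list if $l\le i$ and in the second if $l\ge i$. Every other pair occurs in a phase. This proves (i).

The stages of a round are connected, since consecutive ones share an item. Its two stages $\{j,j+1\}$ are joined by an arc of item $j$. The second of them is joined by an arc of item $j+1$ to the first such stage of the next round. For $j\ge2$, this also holds across the middle stages. In each middle list, a digit of $V_1$ occupies an initial segment, which is joined to the last stage of the first phase. A digit of $V_m$ occupies a final segment, which is joined to the first stage of the last phase. This proves (ii).

Finally, immediately before each double stage $\{j,j+1\}$, insert stages $\{j\}$ and $\{j+1\}$ with its label. This preserves (i) and (ii) and gives (iii). $\square$

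**Lemma 5.** *Use the layout of Lemma 4 with $N=H^{L+1}$ for an integer $H\ge2$. There is a map $z\mapsto a(z)$ from $[H]^V$ to $[N]^K$ with the following property. For every function*
$$\Phi(z)=\sum_{\{\alpha,\alpha'\}\subseteq V}\varphi_{\alpha\alpha'}(z_\alpha,z_{\alpha'})$$
*there is an admissible $F$ with $F(a(z))=\Phi(z)$ for all $z$ and $\min F=\min\Phi$.*

**Proof.** Identify positions with strings in $[H]^{L+1}$, in lexicographic order. At stage $k$, the first $|J_k|$ symbols give values to the digits of $J_k$. At a single stage with an entering arc, list first the digits shared with the tail of that arc.

By this choice and Lemma 4(iii), for each arc $e=(k,k')$ the positions of $k'$ that give prescribed values to $J_k\cap J_{k'}$ form an interval. Lemma 2 thus provides a function $\Psi_e$ that vanishes when the two stages agree on their common digits and is at least 1 otherwise.

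Let $a(z)$ record $z$ at every stage, with unused symbols equal to 1. Evaluate each $\varphi_{\alpha\alpha'}$ at one stage containing both digits. Let $F$ be the sum of these terms and of $U\sum_e\Psi_e$, where $U=1+2\sum\max|\varphi_{\alpha\alpha'}|$.

If all $\Psi_e$ vanish, Lemma 4(ii) shows that the stages agree on a single $z$, and then $F=\Phi(z)$. Otherwise $F>\max\Phi$. $\square$

**Theorem 3.** *Fix $m\ge2$ and $\varepsilon>0$. There are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and all positive demands. There is a distribution of positive cost vectors under which every relaxation of $P_m$ of size $s$ is tight with probability at most $C(s+1)/n^{m-\varepsilon}$. In particular, $\operatorname{xc}(P_m)=\Omega(n^{m-\varepsilon})$.*

**Proof.** Choose $L$ with $mL/(L+1)\ge m-\varepsilon$, and put $h=mL$. The layout of Lemma 4 has a constant number of stages, so Lemma 1 permits $H=\Theta(n^{1/(L+1)})$. Let $Z=[H]^V$. Then $|Z|=\Omega(n^{m-\varepsilon})$.

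For $z\in Z$, choose maps $\omega_\alpha:[H]\to\{0,1\}$, $\alpha\in V$, with $\omega_\alpha(z_\alpha)=0$ and all other values independent and uniform. Let $F_z$ be the function that Lemma 5 assigns to

$$
\Phi(z')=\Bigl(1-\sum_{\alpha\in V}\omega_\alpha(z'_\alpha)\Bigr)^2.
$$

Then $F_z\ge0$ and $F_z(a(z))=1$. If $z'$ differs from $z$ in $i\ge1$ coordinates, then $F_z(a(z'))=0$ with probability $i2^{-i}\ge2^{-h}$. For the other members $z'$ of a sunflower containing $z$, these events involve disjoint sets of random values. Lemma 3 applies with $\rho=1-2^{-h}$. $\square$

## 4. Computational complexity

The *minimum weight clique hypothesis* (see [10]) concerns graphs with $H$ vertices and polynomially bounded integer edge weights. It asserts that, for fixed $h\ge3$ and $\eta>0$, the minimum weight of an $h$-clique cannot be computed in $O(H^{h-\eta})$ time.

**Theorem 4.** *Fix $m\ge2$ and $0<\varepsilon<1$. Under the minimum weight clique hypothesis, no algorithm minimizes costs over $P_m$ in $O(n^{m-\varepsilon})$ time, even for unit demands and positive integer costs that are polynomially bounded in $n$.*

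**Proof.** Choose $L$ with $\varepsilon(L+1)\ge m+1$, and put $h=mL$. Given a graph on $[H]$, let each $\varphi_{\alpha\alpha'}(i,i')$ be the weight of the edge $ii'$. Use a sufficiently large, polynomially bounded value if $i=i'$ or if the edge is absent. Then $\min\Phi$ is the minimum weight of an $h$-clique, or it shows that there is none.

Apply Lemmas 5 and 1 with unit demands, $N=H^{L+1}$ and $n=\Theta(N)$. By (3), the optimal lot-sizing cost determines $\min\Phi$.

The layout is fixed, so the prices $\pi_\beta$ can be scaled to integer constants. With unit demands, $\xi_l(b)=2(b-t_l)+1$. Hence $2c^0$, $2c^1$ and $2c^2$ can be taken integral and polynomially bounded, and they can be computed in $O(N)$ operations using prefix sums. By the proof of Theorem 1, the vertices of $P_m$ are integral, with entries at most $mn$. So a polynomially bounded integer $\Lambda$ suffices in Lemma 1, and $2c(F)$ is a cost vector of the required kind.

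An algorithm as in the statement would therefore solve the clique problem in time $O(H^{(L+1)(m-\varepsilon)})=O(H^{h-1})$. $\square$

Under the hypothesis, the running time in Theorem 1 thus has the best possible exponent. For two items, that exponent is 2, although every exact linear formulation has cubic size.

## 5. Concluding remarks

For positive demands and every fixed $m\ge2$, we have shown that $\operatorname{xc}(P_m)=n^{\max\{m,3\}+o(1)}$. For two and three items, the bounds agree up to a constant factor. The cubic formulation suggested in [15] is therefore of optimal order for the 2ULS polytope, and a third item does not increase that order.

Our lower bounds concern exactness. They do not show that small relaxations have large percentage gaps, so they are consistent with the experiments in [15]. We have also made no attempt to optimize the constants.

Two questions remain. The first is whether $\operatorname{xc}(P_m)=\Theta(n^m)$ for $m\ge4$. The second concerns arbitrary substitution costs, for which optimal plans need not be regular. For $m\ge3$, the smallest exact formulation then has size between $n^{m-o(1)}$ and $O(n^{m+1})$, and we do not know its exponent.

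## References

[1] A. Balakrishnan, J. Geunes, Requirements planning with substitutions: Exploiting bill-of-materials flexibility in production planning, *Manufacturing & Service Operations Management* 2 (2000) 166–185.

[2] I. Barany, T.J. Van Roy, L.A. Wolsey, Uncapacitated lot-sizing: The convex hull of solutions, *Mathematical Programming Study* 22 (1984) 32–43.

[3] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *Journal of the ACM* 63 (2016), Article 34.

[4] P. Erdős, R. Rado, Intersection theorems for systems of sets, *Journal of the London Mathematical Society* 35 (1960) 85–90.

[5] A. Federgruen, M. Tzur, A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time, *Management Science* 37 (1991) 909–925.

[6] S. Fiorini, V. Kaibel, K. Pashkovich, D.O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, *Discrete Mathematics* 313 (2013) 67–83.

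[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM* 62 (2015), Article 17.

[8] V.N. Hsu, C.L. Li, W.Q. Xiao, Dynamic lot size problems with one-way product substitution, *IIE Transactions* 37 (2005) 201–215.

[9] J. Krarup, O. Bilde, Plant location, set covering and economic lot size: An $O(mn)$ algorithm for structured problems, in: *Optimierung bei graphentheoretischen und ganzzahligen Problemen*, Birkhäuser, 1977.

[10] A. Lincoln, V. Vassilevska Williams, R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, in: *Proceedings of SODA*, 2018, 1236–1252.

[11] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, *Operations Research* 38 (1990) 127–138.

[12] D. Marx, Can you beat treewidth?, *Theory of Computing* 6 (2010) 85–112.

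[13] N. Pelleriti, S. Pokutta, A superquadratic lower bound on the extension complexity of the spanning tree polytope, arXiv:2612.14834, version of December 9, 2026.

[14] A.A. Razborov, Lower bounds on the monotone complexity of some Boolean functions, *Soviet Mathematics Doklady* 31 (1985) 354–357.

[15] H. Yaman, Polyhedral analysis for the two-item uncapacitated lot-sizing problem with one-way substitution, *Discrete Applied Mathematics* 157 (2009) 3133–3151.

[16] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43 (1991) 441–466.
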